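# How Many Extra Experiments Replace MAG Listing? Lower Bounds for Causal Discovery from Soft Interventions with Known Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider causal discovery from controlled soft interventions with known targets, assuming exact tests and allowing latent confounders but no selection bias. Zhou & Kocaoglu (2026) give a complete orientation procedure, LIST, which enumerates maximal ancestral graphs, and an efficient but incomplete one, FAST. We ask how many extra experiments a sound polynomial-time procedure needs in order to recover every edge mark that LIST finds without them. Skeleton learning is not counted in the running time. On $n$ variables, FAST can need $n/2-1$ extra experiments. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every such procedure needs $\Omega(\log^2 n/\log\log n)$ in the worst case, even if it is adaptive and randomized. It needs $\Omega(n/\log n)$ if its experiments are fixed deterministically in advance. These bounds hold when the original data are one observational and one interventional domain. Conversely, for $s$ original domains, one round of $O(s\log^3 n)$ random experiments suffices with high probability. For two domains, this determines the worst-case cost of avoiding enumeration up to a factor $O(\log n\log\log n)$.

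## 1. Introduction

Causal discovery spends two resources. Experiments shrink the set of causal graphs that agree with the data, and computation extracts the features common to those graphs. Without latent variables, the second task is solved by efficient orientation rules, so the cost of discovery is usually measured in experiments alone. With latent variables, an edge mark can be determined by the data and still be hard to deduce.

For soft interventions with known targets, Kocaoglu et al. (2019) characterize the equivalence class through a maximal ancestral graph (MAG) with an indicator node $F$ for each pair of domains. Zhou & Kocaoglu (2026) observe that whenever $F$ is adjacent to a non-target, some target must serve as a *transit node* for that adjacency. Their procedure LIST enumerates MAGs and searches over transit nodes. It is complete, but may take super-exponential time. Their procedure FAST adds three local rules to the FCI rules. They show that it is incomplete, and ask for an efficient complete algorithm.

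A small example shows what is at stake. Take the edges $X_1\to X_2$, $X_1\to Y_1$, $X_1\to Y_2$, $X_2\to Y_2$, $X_1\leftrightarrow Y_1$ and $X_2\leftrightarrow Y_2$, and compare observational data with an intervention on $\{X_1,X_2\}$. The transit node of $Y_1$ must be $X_1$. Non-adjacent nodes cannot share a transit node, so that of $Y_2$ is $X_2$, and LIST orients $X_2\to Y_2$. FAST misses this edge, but finds it after a further experiment on $X_2$. An experiment has replaced the search.

Intervening on each variable separately always removes the search. We study how much cheaper the exchange can be made. The request for an efficient complete algorithm is the case of no extra experiments. Our contributions, all for exact tests, are the following.

- We construct graphs that LIST orients fully from two domains, while FAST needs more than $n/2$ domains, however they are chosen (Theorem 5.1).
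- Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that any sound polynomial-time learner needs $\Omega(\log^2 n/\log\log n)$ extra domains in the worst case to match LIST. With a fixed design it needs $\Omega(n/\log n)$ (Theorem 5.2).
- We give a sound polynomial-time learner that matches LIST with high probability, using $O(s\log^3 n)$ random subsets of the $s$ original target sets (Theorem 6.1). It needs no bound on degree or on confounding.

## 2. Related Works

**Orientation with latent variables.** Complete rules exist for observational data (Zhang, 2008), for soft interventions with unknown targets (Jaber et al., 2020), and for local background knowledge (Wang et al., 2022). The closest hardness result is due to Wang & Zhou (2026). They prove that complete orientation is NP-hard given one arrowhead of background knowledge, and polynomial given only tails. Our lower bound uses no background knowledge and must survive experiments chosen by the learner. Their algorithm does not directly give our upper bound, because a transit node imposes confounding as well as a tail.

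**Intervention design.** Randomized designs have been used to orient DAGs (Hu et al., 2014) and to find latent confounders with hard interventions (Addanki et al., 2020). Choo et al. (2022) study how many interventions verify a DAG. These works count the experiments needed for identifiability. The marks we seek are already identifiable.

**Borrowed ideas.** The conflict between non-adjacent nodes, which drives both of our constructions, appears in Figure 2a of Zhou & Kocaoglu (2026). Sampling at geometric densities to isolate an element is a standard way of finding witnesses (Seidel, 1995; see Assadi et al., 2020, for OR queries). We combine it with min-wise hashing (Broder et al., 2000) and the definite-defectives decoder of group testing (Aldridge et al., 2014). Our elimination scheme is in the spirit of Dor & Tarsi (1992). The penalized partition in Lemma 5.4 is modeled on network strength (Cunningham, 1985).

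## 3. Preliminaries

**Graphs.** The causal graph is an acyclic directed mixed graph (ADMG) $\mathcal D$ on $\mathbf V$, with $n=|\mathbf V|$. A pair may carry both a directed and a bidirected edge. There is no selection bias. Each node is its own ancestor, and a *source* is a node with no arrowhead at it.

A *collider path* has arrowheads on both sides of each interior node. A single edge counts as one. A collider walk between distinct nodes contains a collider path between them. An *inducing path* is a collider path whose interior nodes are ancestors of its endpoints. The MAG of an ADMG joins the pairs connected by an inducing path, with a tail at $A$ on the edge to $B$ exactly when $A\in\mathrm{An}(B)$.

**Markov equivalence.** A mark is *invariant* if all MAGs in the Markov equivalence class have it. Invariant marks can be computed from any member in polynomial time (Zhang, 2008). Write $A\rightsquigarrow B$ if $A=B$ or there is a path $A=A_0,\dots,A_r=B$ on which no edge $A_iA_{i+1}$ has an invariant arrowhead at $A_i$. This relation is transitive. We use four known results.

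- **Fact 1** (Spirtes & Richardson, 1996). Two MAGs are Markov equivalent iff they have the same skeleton and unshielded colliders, and agree on whether the discriminated node is a collider on every common discriminating path. A path $\langle A,Q_1,\dots,Q_r,X,B\rangle$, $r\ge1$, *discriminates* $X$ if $A,B$ are non-adjacent and each $Q_i$ is a collider on it and a parent of $B$.
- **Fact 2** (Zhao et al., 2005). Equivalent MAGs have the same minimal collider paths. These are the collider paths with non-adjacent endpoints such that no proper subsequence is a collider path between those endpoints.
- **Fact 3** (Maathuis & Colombo, 2015, Lemma 7.5). If $A\rightsquigarrow B$, an edge between $A$ and $B$ has no invariant arrowhead at $A$.
- **Fact 4** (Richardson & Spirtes, 2002, Theorem 3.18). Join two nodes of $\mathrm{An}(\{U,W\}\cup\mathbf Z)$ whenever a collider path inside this set connects them. Then $\mathbf Z$ m-separates $U$ and $W$ iff it separates them in this undirected graph.

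**Safe graphs.** Let $\mathcal M$ be a MAG, and let $\Gamma$ be a multigraph on the same nodes with arrowheads at some edge ends. A collider path of $\Gamma$ with interior $\mathbf Z$ is *safe* for $\mathcal M$ if $\mathcal M$ has a collider path with the same endpoints and interior contained in $\mathbf Z$. We call $\Gamma$ safe if all its collider paths are.

By Fact 2, safety depends only on the class of $\mathcal M$. Also, every safe path has a *reduction* with the same endpoints: either an edge of $\mathcal M$, or a collider path of $\mathcal M$ with interior in $\mathbf Z$ whose interior arrowheads are all invariant.

**Lemma 3.1.**
1. *$\Gamma$ is safe for $\mathcal M$ iff no two nodes $U,W$ non-adjacent in $\mathcal M$ are joined by a collider path of $\Gamma$ with interior in $\mathrm{An}_{\mathcal M}(\{U,W\})$. Hence safety can be tested in polynomial time.*
2. *Two MAGs that are safe for each other are Markov equivalent.*

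All proofs are in the appendix.

## 4. Soft Interventions with Known Targets

### 4.1. Augmented Graphs and Transit Nodes

A *design* $\mathcal I$ is a family of target sets, one per domain. As in Kocaoglu et al. (2019), interventions are controlled: a variable has the same modified mechanism in every domain that targets it.

For each pair of distinct $I,J\in\mathcal I$, add to $\mathcal D$ a source $F$ with children $tar(F)=I\Delta J$. The MAG of the result is $\mathcal I\text{-MAG}(\mathcal D)$. Two ADMGs are *$\mathcal I$-equivalent* if their $\mathcal I$-MAGs are Markov equivalent. The $\mathcal I$-PAG $\mathcal P(\mathcal D,\mathcal I)$ shows the marks common to the $\mathcal I$-MAGs of all ADMGs that are $\mathcal I$-equivalent to $\mathcal D$, with circles elsewhere. It is the output of LIST.

Let $S(Y)$ consist of $Y$ and all nodes joined to $Y$ by a bidirected path inside $\mathrm{An}(Y)$. The definition of an inducing path gives

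$$F\text{ is adjacent to }Y\iff tar(F)\cap S(Y)\neq\emptyset. \tag{1}$$

For a non-target $Y$, this intersection is its set of *transit nodes*. If $X\in S(Y)\setminus\{Y\}$, then $X\to Y$ in the MAG and $S(X)\subseteq S(Y)$.

**Lemma 4.1.** *An ADMG with MAG $\mathcal M$ is safe for $\mathcal M$. So is the graph obtained from $\mathcal M$ by adding $A\leftrightarrow B$ for all distinct $A,B$ with $S(A)\cap S(B)\ne\emptyset$.*

### 4.2. Learners with Extra Domains

LIST and FAST both start from the graph $\mathcal P_0$ obtained by learning the skeleton, orienting edges out of $F$ nodes, and applying the FCI rules. We assume that $\mathcal P_0$ is learned without error, and do not charge for computing it. From $\mathcal P_0$ one obtains in polynomial time a MAG equivalent to the $\mathcal I$-MAG in which the $F$ nodes are sources (Zhang, 2008; Wang et al., 2022).

**Definition 4.2.** A *learner* receives $\mathbf V$ and $\mathcal I$. It may add arbitrary domains, adaptively and at random, and it sees $\mathcal P_0$ for the current design at each stage. It stops with a design $\mathcal J\supseteq\mathcal I$ and outputs marks on the edges within $\mathbf V$.

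- Its *overhead* is $|\mathcal J\setminus\mathcal I|$.
- It is *sound* if every tail or arrowhead it outputs is always in $\mathcal P(\mathcal D,\mathcal J)$.
- It *matches LIST* if, for every input, with probability at least $2/3$ it outputs all tails and arrowheads of $\mathcal P(\mathcal D,\mathcal I)$ within $\mathbf V$.
- It has a *fixed design* if $\mathcal J$ is determined by $\mathbf V$ and $\mathcal I$.

Overhead $n+1$ is always enough, even for FAST. After adding $\emptyset$ and all singletons, the node $F$ with target $\{X\}$ settles every mark at $X$, through either (1) or an unshielded triple.

## 5. Lower Bounds

### 5.1. The Local Rules

For FAST, the trivial overhead is optimal up to a factor of about two. The proof extends the example in the introduction.

**Theorem 5.1.** *For every $m\ge1$, there are an ADMG $\mathcal D$ on $n=2m$ nodes and a design $\mathcal I=\{\emptyset,K\}$ such that $\mathcal P(\mathcal D,\mathcal I)$ has no circles, while FAST leaves a circle under every design with at most $m$ domains.*

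### 5.2. Arbitrary Polynomial-Time Learners

**Theorem 5.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $c>0$ such that no sound polynomial-time learner matches LIST with*

1. *overhead at most $c\log^2 n/\log\log n$ for all large $n$; or*
2. *a fixed design and overhead at most $cn/\log n$ for all large $n$.*

*Both statements hold even if $\mathcal I$ always has the form $\{\emptyset,\mathbf P\}$.*

An ordinary hardness reduction is not enough here, since one experiment settles any single mark. We therefore place many copies of a coloring problem on one shared pool of targets, so that every small design leaves some copy hard.

**Construction.** Let $H$ be an undirected graph on a *pool* $\mathbf P$. A *frame* is a tuple $(C_0,\dots,C_4)$ of nonempty disjoint cliques of $H$, with no edge of $H$ between different cliques. Let $G$ be a nonempty graph with a proper coloring $\chi$ by $\{0,1,2,3\}$. Form $G^*$ by adding a vertex $*$ adjacent to all others, and put $\chi(*)=4$. Given a list of frames, define $\mathcal D$ as follows.

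1. Put $X\leftrightarrow X'$ for each edge $XX'$ of $H$.
2. For each frame $g$ and vertex $v$ of $G^*$, create a node $Y_{g,v}$. Make it a child of every node in $C_0\cup\dots\cup C_3$, and also of every node in $C_4$ if $v=*$.
3. Put $Y_{g,v}\leftrightarrow X$ for all $X\in C_{\chi(v)}$ and all pool nodes $X$ outside the frame $g$.
4. Join every two $Y$ nodes by a bidirected edge, except $Y_{g,v},Y_{g,w}$ when $vw$ is an edge of $G^*$.
5. For each $X\in\mathbf P$, add a source $\hat X$ pointing to $X$ and to all children of $X$.

Call subsets of $\mathbf P$ *$\mathcal J$-twins* if, for each $F$ node of $\mathcal J$, the set $tar(F)$ meets all of them or none.

**Lemma 5.3.** *Let $g=(C_0,\dots,C_4)$ be a listed frame and $X\in C_0$. Consider the mark at $X$ on the edge to $Y_{g,*}$.*

1. *If $G$ is not 3-colorable, it is a tail in $\mathcal P(\mathcal D,\{\emptyset,\mathbf P\})$.*
2. *If $G$ is 3-colorable and $C_0,\dots,C_4$ are $\mathcal J$-twins, it is a circle in $\mathcal P(\mathcal D,\mathcal J)$.*

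It remains to produce twins. A design with $q$ domains has $\binom q2$ indicator nodes, so counting them separately would lose too much. Instead, given sets $J_1,\dots,J_q\subseteq\mathbf P$, say that $C$ *induces* the partition of $\{1,\dots,q\}$ that groups $a$ with $b$ when $J_a\cap C=J_b\cap C$. Sets that induce the same partition are twins. A *$p$-random* subset contains each element independently with probability $p$.

**Lemma 5.4.** *Fix $J_1,\dots,J_q\subseteq\mathbf P$ and put $\lambda=\ln(5q^2)$. For each $p\in(0,1/2]$ there are a partition $\Pi_p$ and a set $E_p\subseteq\mathbf P$ such that:*

1. *a $p$-random subset of $\mathbf P\setminus E_p$ induces $\Pi_p$ with probability at least $0.9$;*
2. *for every $p_0\le 1/2$, the sum of $p|E_p|$ over $p=p_0,p_0/2,p_0/4,\dots$ is at most $2\lambda q$.*

Among $\Theta(\log n)$ densities, one therefore has $p|E_p|=O(q\log q/\log n)$. If $q$ is a small multiple of $\log^2n/\log\log n$, a noticeable fraction of the random sets of that density are twins. We use such sets as the cliques of $H$.

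## 6. A Learning Algorithm with Polylogarithmic Overhead

**Theorem 6.1.** *For any ADMG and any design $\mathcal I$ with $s$ domains, Algorithm 1 is sound, runs in time polynomial in $n$ and $s$, and has overhead $O(s\log^3 n)$. It chooses all its domains before seeing any data. With probability at least $1-2/n^2$, it outputs every tail and arrowhead of $\mathcal P(\mathcal D,\mathcal I)$ within $\mathbf V$.*

If $s>n$ or $n\le2$, we use the singleton design of Section 4.2. Assume otherwise from now on.

### 6.1. Finding the First Transit Nodes

Let $\mathcal K$ list the target sets of the $F$ nodes of $\mathcal I$. Draw a uniformly random order $\prec$ on $\mathbf V$. For $K\in\mathcal K$, let $h_K(Y)$ be the least element of $K\cap S(Y)$, or $\infty$ if there is none.

Put $w=\lceil6\log_2n\rceil$ and $r=\lceil6e(w+1)\ln n\rceil$. For $j=0,\dots,\lceil\log_2n\rceil$, let $\mathbf V_j$ be the first $\min(2^j,n)$ nodes, and draw $r$ independent $\frac1{w+1}$-random subsets $Q\subseteq\mathbf V_j$. Obtain $\mathcal J$ from $\mathcal I$ by adding $I\cap Q$ for all $I\in\mathcal I$ and all drawn sets $Q$.

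In the skeleton for $\mathcal J$, call $X$ *cleared* for $Y$ if it is a target of some $F$ not adjacent to $Y$. Call $X$ *confirmed* for $Y$ if it is the only uncleared target of some $F$ adjacent to $Y$. By (1), cleared nodes lie outside $S(Y)$ and confirmed nodes lie inside it. The design *succeeds* if, for all $K\in\mathcal K$ and $Y\in\mathbf V$, the least uncleared element of $K$ is confirmed whenever it exists.

**Lemma 6.2.** *The design succeeds with probability at least $1-2/n^2$.*

Success lets us simulate many experiments that were never run. For each $K\in\mathcal K$ and $X\in K$, add to $\mathcal D$ two copies of a source $F_{K,X}$ with children $\{X'\in K:X'\preceq X\}$. Call the MAG of the result the *prefix MAG* $\mathcal M^+(\mathcal D)$. In it, $F_{K,X}$ is adjacent to $Y$ iff $h_K(Y)\preceq X$. The two copies form unshielded colliders, so the arrowheads on their edges are invariant. The $\mathcal I$-MAG is an induced subgraph of the prefix MAG.

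**Lemma 6.3.** *If the design succeeds, all ADMGs that are $\mathcal J$-equivalent to $\mathcal D$ have the same functions $h_K$ and Markov equivalent prefix MAGs. These functions, and a member of that equivalence class, can be computed from $\mathcal P_0$ in polynomial time.*

### 6.2. Orientation by Elimination

In this subsection and its proofs, "invariant" and "safe" refer to the class of $\mathcal M^+=\mathcal M^+(\mathcal D)$. Let $\Gamma_0$ be the skeleton of $\mathcal M^+$ with its invariant arrowheads, together with an extra bidirected edge, called a *link*, between any distinct $A,B$ with $h_K(A)=h_K(B)\ne\infty$ for some $K$.

**Definition 6.4.** For $X\in\mathbf R\subseteq\mathbf V$, obtain $\Gamma(X,\mathbf R)$ from $\Gamma_0$ by adding an arrowhead at $X$ on every edge between $X$ and $\mathbf R$. The node $X$ is *removable* from $\mathbf R$ if $\Gamma(X,\mathbf R)$ is safe and $X\neq h_K(Y)$ for all $K$ and all $Y\in\mathbf R\setminus\{X\}$. An *elimination order* is an order $<$ on $\mathbf V$ in which each $X$ is removable from $\{Y:Y\le X\}$.

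> **Algorithm 1**
> 1. Run the design $\mathcal J$. If it does not succeed, return $\mathcal P_0$.
> 2. Compute $\Gamma_0$ using Lemma 6.3.
> 3. For each $B\in\mathbf V$, start from $\mathbf V$ and delete removable nodes other than $B$, one at a time, for as long as possible. Call the remaining set $\mathbf R(B)$.
> 4. On edges within $\mathbf V$, output the invariant arrowheads, and output $A\to B$ whenever $A\in\mathbf R(B)$ is adjacent to $B$.

Removability tests the new arrowheads at one node only. The main step is that these separate tests cannot conflict. This is where we use the fact that the transit nodes are least elements in an order.

**Lemma 6.5.** *Given an elimination order, place the prefix sources before $\mathbf V$. Obtain $\Gamma_<$ from $\Gamma_0$ by adding an arrowhead at the later end of every edge. Then $\Gamma_<$ is safe.*

**Lemma 6.6.** *For every elimination order, there is an ADMG that is $\mathcal I$-equivalent to $\mathcal D$ and whose MAG orients each adjacent pair $A<B$ as follows: $A\leftrightarrow B$ if the arrowhead at $A$ is invariant, and $A\to B$ otherwise.*

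Each circle left in step 4 is thus witnessed by two causal graphs that the original design cannot distinguish.

## 7. Conclusion

We measured the distance between efficient and complete orientation in experiments. For two original domains, FAST needs linearly many extra experiments in the worst case. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no sound polynomial-time learner with a fixed design improves on this by more than a logarithmic factor. Under the same assumption, the optimal overhead of a randomized learner lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^3n)$. We have not closed this gap or determined the optimal dependence on $s$.

## Impact Statement

These results are theoretical. They assume exact tests and correctly specified targets, and they give no guarantee on sample size or on the cost of skeleton learning.

## A. Proofs

### A.1. Proof for Lemma 3.1

(1) Necessity follows from the maximality of $\mathcal M$. For sufficiency, take a collider path of $\Gamma$. Repeatedly drop an interior node that is an $\mathcal M$-ancestor of one of its two current neighbors in the sequence.

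At every stage, the nodes dropped between two consecutive retained nodes are ancestors of one of those two. By hypothesis, consecutive retained nodes are therefore adjacent in $\mathcal M$. When the process stops, no interior node is an ancestor of a neighbor, so the retained nodes form a collider path of $\mathcal M$. The condition is one reachability test for each pair $U,W$.

(2) Safety of paths with one or two edges gives the same skeleton and unshielded colliders. Suppose that a common discriminating path from $A$ to $B$ has $X$ as a collider in the first MAG only. In the second MAG, $X$ is a parent of $B$ or of $Q_r$, and ancestrality gives $X\to B$ in either case. All interior nodes are then parents of $B$, so no collider path from $A$ to $B$ has its interior among them. This contradicts safety, and Fact 1 applies. ∎

### A.2. Proof for Lemma 4.1

The first statement is immediate from Lemma 3.1(1).

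For the second, each edge $AB$ of the enlarged graph expands to a collider walk of the ADMG that has interior in $\mathrm{An}(\{A,B\})$ and has an arrowhead at each end where the edge has one. For an added edge, use a bidirected walk through a node of $S(A)\cap S(B)$. For an edge of $\mathcal M$, use an inducing path. If that path leaves $A$ by a tail, acyclicity gives $A\in\mathrm{An}(B)$, so the edge also has a tail at $A$.

A collider path from $U$ to $W$ with interior in $\mathrm{An}(\{U,W\})$ thus expands to a walk that contains an inducing path. So $U$ and $W$ are adjacent, and Lemma 3.1(1) applies. ∎

### A.3. Proof for Theorem 5.1

Take $X_i\to X_j$ for $i<j$, $X_i\to Y_j$ for $i\le j$, and $X_i\leftrightarrow Y_i$, with indices in $\{1,\dots,m\}$. Let $K=\{X_1,\dots,X_m\}$. The MAG on $\mathbf V$ consists of the directed edges. Also $S(X_i)=\{X_i\}$ and $S(Y_i)=\{X_i,Y_i\}$.

**LIST.** In any $\mathcal I$-equivalent ADMG, each $Y_j$ has a transit node $X_{\tau(j)}$, and adjacency forces $\tau(j)\le j$. The $Y_j$ are pairwise non-adjacent, so Lemma 4.1 makes $\tau$ injective. Hence $\tau(i)=i$ and $X_i\to Y_i$.

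Let $Z\in\{X_j,Y_j\}$ with $j>i$. An arrowhead at $X_i$ on the edge to $Z$ would give a collider path $Y_i,X_i,Z$ in the enlarged graph of Lemma 4.1. This path is not safe. So $X_i\to Z$, and every edge is oriented.

**FAST.** Let $\mathcal J$ have at most $m$ domains, and sort them lexicographically by their indicator vectors on $K$. The first index at which two vectors differ is also the first index at which some consecutive pair differs. So there is an index $i$ such that $X_i$ is not the first element of $tar(F)\cap K$ for any $F$.

In $\mathcal M=\mathcal J\text{-MAG}(\mathcal D)$, replace $X_i\to Y_i$ by $X_i\leftrightarrow Y_i$ to obtain $\mathcal M'$. There is no other directed path from $X_i$ to $Y_i$, so $\mathcal M'$ is ancestral. An inducing path between non-adjacent nodes would need two interior nodes joined by the only bidirected edge. Since $Y_i$ has no children, $\mathcal M'$ is maximal. Every parent of $X_i$ is a parent of $Y_i$, and no edge from $X_i$ has an arrowhead at a parent of $Y_i$. By Fact 1, $\mathcal M'$ is equivalent to $\mathcal M$.

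Suppose that FAST places the tail at $X_i$ on this edge. FAST is sound, so all earlier marks hold in both $\mathcal M$ and $\mathcal M'$. The step cannot be an FCI rule, since those rules are sound for $\mathcal M'$. This leaves Rules 9–11 of Zhou & Kocaoglu (2026).

- Rules 9 and 11 require, for some $F$, that $X_i$ be the only possible parent of $Y_i$ in $tar(F)$, or the only source among the targets adjacent to $Y_i$. The first element $X_j$ of $tar(F)\cap K$ has $j<i$. It is also a possible parent of $Y_i$ and also such a source.
- Rule 10 orients $X_i\to Z$ using a recorded transit pair $(X_i,Y)$ with $Y\neq Z$. Recorded pairs are true transit pairs, so $Y=Y_i$ and $Z\ne Y_i$.

The mark therefore remains a circle. ∎

### A.4. Proof for Lemma 5.3

We first show that the MAG of $\mathcal D$ has no additional adjacencies. The $Y$ nodes have no children and the $\hat X$ nodes are sources. So the interior of an inducing path consists of pool nodes that are parents of a $Y$ endpoint. There are three kinds of non-adjacent pairs with such an endpoint.

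- For $Y_{g,v},Y_{g,w}$ with $vw$ in $G^*$, the interior lies in one clique of $g$. That clique would have to be both $C_{\chi(v)}$ and $C_{\chi(w)}$.
- For $Y_{g,v}$ and $X'\in C_4$, with $v\ne*$, there is no edge from $X'$ to $C_0\cup\dots\cup C_3$.
- For $Y_{g,v}$ and $\hat X'$, the path would pass through $X'$, which is not a parent of $Y_{g,v}$.

So none of these pairs has an inducing path. Moreover, $S(Y_{g,v})=\{Y_{g,v}\}\cup C_{\chi(v)}$, and all other sets $S(\cdot)$ are singletons. We now drop the index $g$.

**Part 1.** Consider any $\{\emptyset,\mathbf P\}$-equivalent ADMG. In its MAG the edges of $H$ are bidirected, because of the unshielded colliders $\hat X'\to X'\leftrightarrow X''$. For a pool node $X'$ outside the frame and a vertex $v$ of $G$, the unshielded collider $Y_v\leftrightarrow X'\leftrightarrow Y_*$ prevents $X'$ from being a parent of $Y_v$. Hence $Y_v$ has a transit node $X_v\in C_0\cup\dots\cup C_3$. Color $v$ by the index of its clique.

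If adjacent vertices $v,w$ had the same color, the enlarged graph of Lemma 4.1 would contain $Y_v\leftrightarrow X_v\leftrightarrow X_w\leftrightarrow Y_w$, possibly with $X_v=X_w$. This path is not safe, because its endpoints are non-adjacent and its interior nodes are parents of $Y_v$ in the MAG of $\mathcal D$. The coloring is therefore proper. As $G$ is not 3-colorable, some $v$ has color $0$.

An arrowhead at $X$ on the edge to $Y_*$ would now give a collider path $Y_v,X_v,X,Y_*$, possibly with $X_v=X$. It is unsafe for the same reason. So the mark is a tail.

**Part 2.** Let $\chi'$ be a proper coloring of $G$ by $\{1,2,3\}$. In this frame only, move the bidirected edges of each $Y_v$, $v\ne*$, from $C_{\chi(v)}$ to $C_{\chi'(v)}$. Also replace $X\to Y_*$ by $X\leftrightarrow Y_*$. Call the result $\mathcal D'$.

Within the frame, $Y_*$ now has bidirected edges only to $C_0\cup C_4$, and the other $Y_v$ only to $C_1\cup C_2\cup C_3$. The three cases above again show that there are no additional adjacencies. The set $S(Y_*)$ is unchanged, and $S(Y_v)$ becomes $\{Y_v\}\cup C_{\chi'(v)}$. By (1) and the twin property, every $F$ node keeps its neighbors. So the two $\mathcal J$-MAGs differ only in the mark at $X$ on the edge to $Y_*$.

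A violation of Fact 1 would be an unshielded triple centered at $X$, or a discriminating path for $X$, that uses this edge. Since $Y_*$ has no children, it is an endpoint. The other interior nodes are colliders and parents of $Y_*$, so they lie in the frame. They are joined to $X$ by a bidirected path, so they lie in $C_0$. The opposite endpoint thus has an arrowhead into $C_0$ and is not adjacent to $Y_*$.

Any node other than $Y_*$ with an arrowhead into $C_0$ is a pool node, a node $\hat X'$ with $X'\in C_0$, a $Y$ node of another frame, or an $F$ node whose targets meet $C_0$ and hence $C_4$. All of these are adjacent to $Y_*$. So $\mathcal D'$ is $\mathcal J$-equivalent to $\mathcal D$, and the mark is a circle. ∎

### A.5. Proof for Lemma 5.4

For a partition $\Pi$, let $E(\Pi)$ be the union of the sets $J_a\Delta J_b$ with $a,b$ in the same block. Define

$$f(p)=\min_\Pi\big(p|E(\Pi)|+\lambda|\Pi|\big).$$

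Let $\Pi_p$ be a minimizer and put $E_p=E(\Pi_p)$. The partition into singletons shows that $0\le f\le\lambda q$.

(1) Outside $E_p$, the sets in each block agree. Suppose two blocks differ on $d$ elements outside $E_p$. Merging them changes the objective by $pd-\lambda$, so $pd\ge\lambda$. A $p$-random subset misses these elements with probability at most $e^{-\lambda}$. It therefore separates all pairs of blocks with probability at least $1-q^2e^{-\lambda}/2=0.9$.

(2) Evaluating the objective for $p/2$ at $\Pi_p$ gives $f(p)-f(p/2)\ge p|E_p|/2$. The sum telescopes. ∎

### A.6. Proof for Theorem 5.2

Deciding 3-colorability is NP-complete for graphs of maximum degree four (Garey et al., 1976). Such a graph either has a $K_5$ component or can be 4-colored in polynomial time (Brooks' theorem; Lovász, 1975). So we may assume that the input $G$ comes with $\chi$. Let $k=|\mathbf P|$ be the larger of $|V(G)|+1$ and a sufficiently large constant.

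In each part we build $\mathcal D$ and simulate the learner with $\mathcal I=\{\emptyset,\mathbf P\}$. Since $\mathcal D$ is known, each $\mathcal P_0$ can be computed in polynomial time. We answer "not 3-colorable" iff the learner outputs all the tails described in Lemma 5.3.

If $G$ is not 3-colorable, we give this answer with probability at least $2/3$. If $G$ is 3-colorable, soundness excludes this answer whenever some listed frame consists of $\mathcal J$-twins. It therefore suffices to construct, in randomized polynomial time, a list that contains such a frame with probability $1-o(1)$.

**Part 1.** Let $q=\lfloor c_0\log^2k/\log\log k\rfloor$ for a small constant $c_0$. There are $L=\Theta(\log k)$ powers of two in $[k^{-0.95},k^{-0.9}]$. For each such $p$, draw $\lceil k^{1.2}\rceil$ independent $p$-random subsets of $\mathbf P$. Let $H$ be the union of the cliques on the drawn sets.

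By Chernoff bounds, with probability $1-o(1)$ every drawn set has between $1$ and $2k^{0.1}$ elements, and every pool node lies in at most $k^{0.31}$ drawn sets. Say that two drawn sets *touch* if some drawn set meets both. Each then touches at most $(2k^{0.1}k^{0.31})^2=4k^{0.82}$ drawn sets. Any five pairwise non-touching sets form a frame, and we list all these frames. The graph $\mathcal D$ has $k\le n\le k^8$ nodes.

Fix $J_1,\dots,J_q\subseteq\mathbf P$. By Lemma 5.4, one of our densities has $p|E_p|\le2\lambda q/L$. A $p$-random subset of $\mathbf P$ then induces $\Pi_p$ with probability at least

$$0.9(1-p)^{|E_p|}\ \ge\ 0.9\,e^{-4\lambda q/L}\ \ge\ 0.9\,k^{-0.04},$$

where we used $\lambda=O(\log\log k)$ and took $c_0$ small. So at least $k^{1.1}$ drawn sets induce the same partition, except with probability $\exp(-\Omega(k^{1.16}))$.

There are only $2^{kq}$ choices of $J_1,\dots,J_q$. With probability $1-o(1)$, the conclusion therefore holds for all of them at once. Among $k^{1.1}$ drawn sets, we can greedily choose five that are pairwise non-touching.

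Intersecting domains with $\mathbf P$, and repeating one if necessary, we conclude that every design with at most $q$ domains has a listed frame of twins. This includes designs chosen adaptively. Since $n\le k^8$, for small $c$ the learner's final design has at most $q$ domains.

**Part 2.** Take $n=3k$. Compute the fixed design $\mathcal J$, for example by running the learner on the empty graph, and put $q=|\mathcal J|$. Apply Lemma 5.4 with $p=1/5$. For small $c$, we have $|E_p|\le10\lambda q\le k/2$.

Split $\mathbf P\setminus E_p$ uniformly at random into five parts. With probability at least $1/2-o(1)$, all parts are nonempty and induce $\Pi_p$. The set $E_p$ need not be computed by exact minimization. Start from the partition into singletons, and merge two blocks whenever they differ on fewer than $\lambda/p$ elements outside the current set $E(\Pi)$. The final partition has $|E(\Pi)|\le5\lambda q$ and satisfies $pd\ge\lambda$ for every pair of blocks, which is all that the proof of Lemma 5.4(1) uses.

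Whether five parts are nonempty twins can be checked, so $k$ attempts succeed with probability $1-o(1)$. Let $H$ consist of the five cliques, list this one frame, and pad $\mathcal D$ to $n$ nodes with isolated nodes. ∎

### A.7. Proof for Lemma 6.2

Fix $K$ and $Y$, and put $T=K\cap S(Y)$. If $T=\emptyset$, the original $F$ node clears all of $K$. Otherwise, let $j$ be the least index with $T\cap\mathbf V_j\ne\emptyset$.

For any $i\ge1$, given $\mathbf V_i$, the set $\mathbf V_{i-1}$ is a uniformly random subset of at least half its size. It misses $w$ specified elements with probability at most $2^{-w}$. Summing over $i$ gives $|T\cap\mathbf V_j|\le w$, except with probability $n^{-5}$.

Assume this bound and fix $X\in K\cap\mathbf V_j$. A set $Q$ drawn from $\mathbf V_j$ satisfies $X\in Q$ and $Q\cap T\subseteq\{X\}$ with probability at least $1/(e(w+1))$. Except with probability $n\cdot n^{-6}$, every such $X$ has such a $Q$.

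If $K=I\Delta J$, the domains $I\cap Q$ and $J\cap Q$ give an $F$ node with targets $K\cap Q$. These nodes clear all of $(K\cap\mathbf V_j)\setminus T$, and then confirm $h_K(Y)$. A union bound over at most $n^3$ pairs $(K,Y)$ completes the proof. ∎

### A.8. Proof for Lemma 6.3

Clearing and confirming depend only on the skeleton and the target sets. So in every $\mathcal J$-equivalent ADMG $\mathcal D^*$, the value $h_K(Y)$ is the least uncleared element of $K$, or $\infty$ if there is none.

Suppose a prefix source $F_{K,X}$ is adjacent to $A$ but not to $B\in\mathbf V$. Then $h_K(A)\prec h_K(B)$, so $h_K(A)$ is cleared for $B$. The $F$ node of $\mathcal J$ that clears it is also adjacent to $A$ but not to $B$. Call this node a *substitute*.

Let $\mathcal M_0$ be a MAG obtained from $\mathcal P_0$ as in Section 4.2. Form $\mathcal N$ from $\mathcal M_0[\mathbf V]$ by adding the prefix sources, with $F_{K,X}\to Y$ iff $h_K(Y)\preceq X$. This graph is ancestral. An inducing path between non-adjacent nodes would have its interior and at least one endpoint in $\mathbf V$. Replacing a source endpoint by a substitute would give such a path in $\mathcal M_0$. So $\mathcal N$ is a MAG.

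We compare $\mathcal N$ with $\mathcal M^+(\mathcal D^*)$ using Fact 1. Their skeletons agree. A source is a non-collider in both, and a triple with two source endpoints is a collider in both. Every other unshielded triple or common discriminating path lies in $\mathbf V$, except possibly for one source endpoint. Replacing that endpoint by a substitute gives the same kind of path in both $\mathcal M_0$ and $\mathcal J\text{-MAG}(\mathcal D^*)$. These two MAGs are equivalent, so the collider statuses agree. ∎

### A.9. Proof for Lemma 6.5

We first prove an auxiliary statement. An edge is *into* a set if it has an arrowhead at a node of that set.

**Lemma A.1.** *Let $\mathbf Z\subseteq\mathbf V$ be nonempty and connected by bidirected edges of $\Gamma_<$. Suppose every collider path of $\Gamma_<$ with interior in $\mathbf Z$ is safe. Then there is a set $\Delta\subseteq\mathbf Z$, connected by bidirected edges of $\Gamma_0$, such that every $C\notin\mathbf Z$ with a $\Gamma_0$-edge into $\mathbf Z$ has a $\Gamma_0$-edge into $\Delta$.*

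*Proof.* Call $Y\in\mathbf Z$ *maximal* if $Y\rightsquigarrow A$ implies $A\rightsquigarrow Y$ for all $A\in\mathbf Z$. Let $\Delta(Y)$ be the component of $Y$ in $\mathbf Z$ under bidirected edges of $\Gamma_0$. We use the following observation.

(∗) If $Y$ is maximal and its edge to $A\in\mathbf Z$ has an invariant arrowhead at $A$, then it also has one at $Y$.

Otherwise $Y\rightsquigarrow A$, hence $A\rightsquigarrow Y$, which contradicts Fact 3.

Two distinct maximal nodes $Y,Y'$ are joined by a safe path within $\mathbf Z$. By (∗), its reduction is either entirely bidirected with invariant arrowheads, or a single edge with no invariant arrowhead. So either $\Delta(Y)=\Delta(Y')$ or $Y'\rightsquigarrow Y$. Fix a maximal $Y$ and put $\Delta=\Delta(Y)$.

*Case 1: the edge from $C$ has an invariant arrowhead at $X\in\mathbf Z$.* Choose a maximal $Y'$ with $X\rightsquigarrow Y'$, taking $Y'=Y$ if possible. By the previous paragraph, $\Delta(Y')=\Delta$.

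If $C$ is adjacent to $Y'$, that edge has an invariant arrowhead at $Y'$. Otherwise $X\rightsquigarrow Y'\rightsquigarrow C$, contradicting Fact 3. If $C$ is not adjacent to $Y'$, reduce a collider path from $C$ through $X$ to $Y'$ with interior in $\mathbf Z$. The reduction has nonempty interior, and by (∗) this interior lies in $\Delta(Y')$. In both situations, $C$ has an edge with an invariant arrowhead in $\Delta$.

*Case 2: the edge is a link, with $h_K(C)=h_K(X)$ and $X\in\mathbf Z$.* Let $X_0$ be the least value of $h_K$ on $\mathbf Z$, and let $F=F_{K,X_0}$. Then $F$ has an edge with an invariant arrowhead in $\mathbf Z$.

If $X_0=h_K(C)$, apply Case 1 to $F$. It gives a neighbor $A\in\Delta$ of $F$. Then $h_K(A)=X_0$, so $C$ is linked to $A$.

If $X_0\prec h_K(C)$, then $F$ and $C$ are non-adjacent. They are joined by a collider path of $\Gamma_<$ with interior in $\mathbf Z$. Its reduction gives an edge from $C$ with an invariant arrowhead in $\mathbf Z$, and Case 1 applies to $C$. ∎

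We now prove that every collider path $\pi$ of $\Gamma_<$ is safe, by induction on the number of interior nodes. A single edge is safe, because linked nodes are adjacent by Lemma 4.1.

Otherwise, the interior lies in $\mathbf V$. Let $T$ be its latest node, and put $\Gamma_T=\Gamma(T,\{Y\in\mathbf V:Y\le T\})$. This graph is safe and has the same arrowheads at $T$ as $\Gamma_<$. Let $U$ be either endpoint of $\pi$, and let $\mathbf Z$ be the set of nodes strictly between $U$ and $T$. We claim that $\Gamma_T$ has a collider path from $U$ to $T$ with interior in $\mathbf Z$ and an arrowhead at $T$.

- If $\mathbf Z=\emptyset$, use the edge of $\pi$.
- If $\mathbf Z\ne\emptyset$ and $U<T$, the subpath from $U$ to $T$ is safe by induction. Use its reduction. The last edge comes from a node earlier than $T$, so it has an arrowhead at $T$ in $\Gamma_T$.
- If $\mathbf Z\ne\emptyset$ and $U>T$, both $U$ and $T$ are later than all of $\mathbf Z$. The arrowheads into $\mathbf Z$ on the first and last edges of the subpath therefore belong to $\Gamma_0$. By induction, Lemma A.1 applies. It gives a collider path of $\Gamma_0$ from $U$ to $T$ with nonempty interior in $\Delta$. Its last edge again comes from a node earlier than $T$.

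Joining the paths for the two endpoints gives a collider walk of $\Gamma_T$ whose interior is contained in that of $\pi$. Since $\Gamma_T$ is safe, so is $\pi$. ∎

### A.10. Proof for Lemma 6.6

Read every edge end of $\Gamma_<$ without an arrowhead as a tail. Directed edges follow the order, so this gives an ADMG $\mathcal A$. Each of its directed edges occurs in some MAG equivalent to $\mathcal M^+$, because its tail is not at an invariant arrowhead. Let $\mathcal N$ be the MAG of $\mathcal A$.

**Skeleton.** Let $U,W$ be non-adjacent in $\mathcal M^+$. Choose an inclusion-maximal set $\mathbf Z\supseteq\{U,W\}$ such that $\mathbf Z\setminus\{U,W\}$ m-separates them. In any member of the class, Fact 4 shows that no collider path joins $U$ and $W$ inside $\mathrm{An}(\mathbf Z)$. By Fact 4 again, $\mathrm{An}(\mathbf Z)\setminus\{U,W\}$ separates them.

Maximality gives $\mathrm{An}(\mathbf Z)=\mathbf Z$ in every member, and hence in $\mathcal A$. An inducing path of $\mathcal A$ between $U$ and $W$ would thus lie in $\mathbf Z$. By Lemma 6.5 it would yield a collider path of $\mathcal M^+$ inside $\mathbf Z$, which we have excluded. So $\mathcal N$ and $\mathcal M^+$ have the same skeleton.

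**Equivalence.** Directed edges of $\mathcal A$ stay directed in $\mathcal N$. So every collider path of $\mathcal N$ is a collider path of $\mathcal A$, and $\mathcal N$ is safe for $\mathcal M^+$. Conversely, the reduction of any collider path of $\mathcal M^+$ is a collider path of $\mathcal A$, which is safe for $\mathcal N$ by Lemma 4.1. By Lemma 3.1(2), the two MAGs are equivalent. In particular, $\mathcal N$ has every invariant arrowhead, so its orientations are as stated.

**Realization.** Let $\mathcal D'=\mathcal A[\mathbf V]$. We show that $\mathcal I\text{-MAG}(\mathcal D')$ is the subgraph of $\mathcal N$ induced by $\mathbf V$ and the original $F$ nodes. The two agree on $\mathbf V$, since sources are never interior to inducing paths. The augmented graph of $\mathcal D'$ is a subgraph of $\mathcal A$, so an original $F$ node gains no neighbors.

Conversely, let $F$ have targets $K$ and be adjacent to $Y$ in $\mathcal N$. Then $X=h_K(Y)\neq\infty$. If $X=Y$, then $Y$ is a target. Otherwise, removability gives $X<Y$. The arrowhead at $X$ is not invariant, since $\mathcal M^+$ has $X\to Y$. So $\mathcal D'$ contains $X\to Y$. Also $S(X)\subseteq S(Y)$ gives $h_K(X)=X$, so $\mathcal D'$ contains the link $X\leftrightarrow Y$. By (1), $F$ is adjacent to $Y$ in $\mathcal I\text{-MAG}(\mathcal D')$.

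The $\mathcal I$-MAGs of $\mathcal D'$ and $\mathcal D$ are thus induced subgraphs of $\mathcal N$ and $\mathcal M^+$ on the same nodes. They are safe for each other, and hence equivalent. ∎

### A.11. Proof for Theorem 6.1

The design adds $O(sr\log n)=O(s\log^3n)$ domains. The running time is polynomial by Lemmas 3.1 and 6.3. If the design fails, the output $\mathcal P_0$ is sound. Suppose it succeeds.

**Soundness.** Let $\mathcal D^*$ be $\mathcal J$-equivalent to $\mathcal D$. By Lemma 6.3, its prefix MAG has all the invariant arrowheads.

Let $X\in\mathbf R$ have no proper $\mathcal D^*$-descendant in $\mathbf R$. Then $X\ne h_K(Y)$ for all other $Y\in\mathbf R$, and $\mathcal M^+(\mathcal D^*)$ has an arrowhead at $X$ on every edge to $\mathbf R$. Linked nodes have intersecting sets $S(\cdot)$ in $\mathcal D^*$. By Lemma 4.1, $\Gamma(X,\mathbf R)$ is safe, so $X$ is removable.

If $\mathbf R(B)$ contained a non-ancestor of $B$, the last one in a topological order of $\mathcal D^*$ would therefore be removable. Hence $\mathbf R(B)\subseteq\mathrm{An}_{\mathcal D^*}(B)$, and every output mark holds in the MAG of $\mathcal D^*$.

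**Matching LIST.** The argument above also shows that every nonempty set has a removable node. So every deletion sequence extends to an elimination order, with the nodes deleted first placed last.

Suppose the algorithm leaves a circle at $A$ on the edge to $B$. Then the arrowhead at $A$ is not invariant, $A\notin\mathbf R(B)$, and $B\notin\mathbf R(A)$. The two deletion sequences extend to elimination orders with $B<A$ and with $A<B$, respectively. By Lemma 6.6, they give ADMGs that are $\mathcal I$-equivalent to $\mathcal D$, one with an arrowhead and one with a tail at $A$. So this mark is a circle in $\mathcal P(\mathcal D,\mathcal I)$.

Every non-circle mark of $\mathcal P(\mathcal D,\mathcal I)$ within $\mathbf V$ is therefore output, and soundness makes it correct. Lemma 6.2 gives the stated probability. ∎
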